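# Geometric Wrapper: A Complexity Dichotomy for Differentiable Wrapping Operators in Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wrapper methods judge features by the held-out loss of a predictor trained on them. Differentiable wrappers try to avoid the resulting exponential search by using continuous gates and $N$ unrolled gradient steps. In this paper, we determine exactly when this succeeds for a linear predictor with squared loss, allowing $N$ to be random. If the law of $N$ is a mixture of geometric laws, the out-of-bag loss is convex in the gates. This holds for every data distribution under stable exact gradient steps, and for Gaussian data with any covariance, batch size and step size. For every other law, including each fixed $N\ge2$, the loss is NP-hard to minimize within an additive constant and can have exponentially many bad local minima. Moreover, on arbitrary bounded data, a geometric horizon with a longer mean matches exhaustive search in polynomial time, with a sample size logarithmic in the number of features for a given gate budget. Finally, we prove a parallel dichotomy for inner problems solved to convergence, whose convex side covers cross-entropy.

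## 1 Introduction

The wrapper method [2] selects features by training a predictor on each candidate subset and comparing the results on out-of-bag data. It measures the quantity of real interest, but there are exponentially many subsets, and subset selection is NP-hard even for least squares [3].

Cao, Xu, Yang and Huang [1] proposed Meta-Wrapper to remove this obstacle in click-through rate prediction. A selector assigns continuous weights to the features, a *wrapping operator* performs $N$ gradient steps on the predictor, and the out-of-bag loss is differentiated through these steps. They use $N=1$ by default and also test $N=2,3$. Their analysis concerns stationary points and a first-order expansion of the loss. Two questions therefore remain:

- **Global optimality.** Does the relaxation remove the hardness of the wrapper method, or does the hardness reappear as bad local minima?
- **Generalization.** Can a very large number of gates be learned from data that are repeatedly reused at both levels?

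We find that the first answer is decided by the probability law of the horizon $N$. Suppose that the inner loop tosses a coin before each step to decide whether to stop. The expected out-of-bag loss is then convex, however long the loop runs on average. Mixtures of such rules are the only horizons with this property, and all others lead to an NP-hard problem.

Our contributions are as follows.

- We classify all horizon laws (Theorems 1 and 2). For Gaussian data, convexity holds for the exact risk of stochastic gradient descent, including the variance caused by irrelevant features.
- We prove global convergence and generalization for backpropagation through a geometric horizon on any bounded distribution (Theorem 3). No incoherence or restricted eigenvalue condition is needed.
- We classify all laws of random weight decay for converged inner problems (Theorem 4).

## 2 Related Work

### 2.1 Wrapper Methods and Bilevel Optimization

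General analyses of unrolled differentiation give stationarity [1], [4] or stability bounds [5]. Validation losses can have several local minima, both for one ridge penalty [6] and for feature-wise penalties under a cardinality constraint [7]. Sharma [8] proves that exact tuning is NP-hard for a Lasso penalty, and for a step size on piecewise quadratic, possibly discontinuous objectives.

Our hardness result concerns ordinary least squares with bounded data. It has a constant gap, needs only two inner steps, and is matched by a positive result.

### 2.2 Landscape of Unrolled Objectives

Benign landscapes are known in special cases. Wang et al. [9] treat one scalar step size on a quadratic, and Sambharya and Stellato [10] solve short schedules of scalar step sizes in closed form. Gao et al. [11] use the convexity of the one-step loss in a preconditioner. Gatmiry et al. [12] prove gradient dominance for several steps after averaging over an isotropic regression vector, which turns the loss into a trace. Random horizons have been used to obtain unbiased gradients [13] and to train optimizers [14].

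In feature selection, the regression vector is fixed and the features are correlated. To our knowledge, neither convexity of a multi-step stochastic objective nor a classification of horizons was known in this setting.

### 2.3 Matrix Convexity

Several of our ingredients are classical. We rely on the theory of Löwner, Kraus, and Bendat and Sherman [17, Ch. V]. The noiseless part of Theorem 1 rests on the matrix convexity of $1/(1-a^2)$, whose trace form was used by Xiao, Boyd and Kim [15] to design consensus weights. The second-moment recursion in Lemma 1 comes from adaptive filtering [16]. The convex function in Eq. (6) is known from adaptive ridge regression and kernel learning [18], [19].

## 3 Problem Statement

### 3.1 Gated Prediction

Let $(x,y)\in\mathbb R^p\times\mathbb R$ have finite second moments, with $p\ge2$. The features are partitioned into $m$ *slots* $I_1,\dots,I_m$, and the gates range over

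$$\mathcal W=\Big\{w\in\mathbb R^p_{\ge0}:\ \sum_{j\in I_l}w_j=1\ \text{ for every } l\Big\}.$$

The case $m=1$ is one softmax over all features. A slot with one feature is always on. A slot containing a feature and a zero feature is an on/off gate, so classical feature subsets appear as vertices of $\mathcal W$.

With $W=\operatorname{diag}(w)$, the base predictor is $x\mapsto\theta^\top W^{1/2}x$. Its effective weight is $v=W^{1/2}\theta$, and its risk is $L(v)=\mathbb E(y-x^\top v)^2$.

### 3.2 Out-of-Bag Loss

The wrapping operator runs gradient descent on $\theta$ for half the squared loss. It uses step size $\beta>0$ and independent batches $B_t$ of $b$ i.i.d. samples:

$$v_0=0,\qquad v_t=v_{t-1}+\frac\beta b\,W\sum_{(x,y)\in B_t}(y-x^\top v_{t-1})\,x.\tag{1}$$

The value $b=\infty$ means that batch averages are replaced by expectations. For a *horizon law* $\pi$ on $\{0,1,2,\dots\}$, define

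$$F_{N,b}(w)=\mathbb E\,L(v_N),\qquad J_{\pi,b}(w)=\sum_{N\ge0}\pi_NF_{N,b}(w).$$

These definitions make sense for every matrix $W\succeq0$.

**Remark 1 (Scope).** The system in [1] uses a neural predictor, cross-entropy, a warm start and one batch for all inner steps. We study a linear predictor that is retrained from zero, as in the classical wrapper method.

### 3.3 Spectral Form

Write $x=Az$ and $y=u^\top z$, where $z\in\mathbb R^d$ and $\mathbb Ezz^\top=I$. Let $a_j^\top$ be the rows of $A$, and put $K=\beta A^\top WA$. For diagonal gates, $K=\beta\sum_jw_ja_ja_j^\top$. The residual $e_t=u-A^\top v_t$ satisfies

$$e_0=u,\qquad e_t=(I-KZ_t)e_{t-1},\qquad L(v_t)=\|e_t\|^2,\tag{2}$$

where $Z_t$ is the batch average of $zz^\top$. Hence

$$J_{\pi,\infty}=u^\top g_\pi(K)u,\qquad g_\pi(k)=\sum_N\pi_N(1-k)^{2N}.\tag{3}$$

We call an instance *standard* if $|x_j|,|y|\le1$ and $K(w)\preceq I$ on $\mathcal W$. Its *gate budget* is $R=\beta m$. For such bounded data, $K\preceq I$ is automatic when $R\le1$.

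## 4 Motivation

The one-step loss is a convex quadratic in $w$. A second step can already make a continuous gate behave like a discrete one.

**Example 1 (Two-Step Wrapper).** Let $\beta=1$ and $u=(1,1,0)$. Take one slot with the two features $(1,-2,\pm1)/\sqrt{10}$, and add always-on features so that

$$K=\begin{pmatrix}1/2&0&\rho\\0&1&-2\rho\\ \rho&-2\rho&1\end{pmatrix},\qquad \rho=\frac{w_1-w_2}{10}.$$

Then $F_{1,\infty}=\frac14+\rho^2$, whereas $F_{2,\infty}=\frac1{16}-\frac14\rho^2+5\rho^4$. With two steps, the uniform gate is the worst one, and both pure choices are strict local minima.

Here the curvature of the first step can compensate for that of the second. This suggests averaging over horizons, and asking which averages work for all data.

## 5 Methodology

We first describe the tractable horizons and then show that there are no others. After that, we treat finite samples and general convex losses. All proofs are in the Appendix.

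### 5.1 Geometric Wrapping Operator

We call $\pi$ a **geometric mixture** if there is a positive measure $\nu$ on $[0,1)$ such that

$$\pi_N=\int(1-\gamma)\gamma^{N-1}\,d\nu(\gamma)\qquad\text{for all }N\ge1.\tag{4}$$

The mass $\pi_0$ is unrestricted, and $\gamma=0$ gives the one-step wrapper. The basic example is $\pi_N=(1-\gamma)\gamma^N$ for $N\ge0$, with mean $\tau=\gamma/(1-\gamma)$. We write $J_{\tau,b}$ for its loss.

> **Algorithm 1: Learning the gates**
>
> **Input:** a data distribution, a law $\pi$, batch size $b$, outer rate $\alpha$, number of steps $S$.
>
> 1. Let $w^{(1)}$ be uniform in each slot.
> 2. For $i=1,\dots,S$:
>    - Draw $N\sim\pi$, and run $N$ steps of (1) with gates $w^{(i)}$.
>    - Backpropagate the squared loss on a further independent batch to obtain its gradient $\zeta_i$ in $w$.
>    - Set $w^{(i+1)}_j\propto w^{(i)}_j\exp(-\alpha\zeta_{i,j})$, normalized in each slot.
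> 3. Return $\bar w=\frac1S\sum_{i\le S}w^{(i)}$.

**Theorem 1 (Convexity).** *Let $\pi$ be a geometric mixture.*

1. *For every data distribution, $J_{\pi,\infty}$ is convex on $\{W\succeq0:K\preceq2I\}$.*
2. *If $(x,y)$ is centered Gaussian, then for every finite $b$ and every $\beta$, the function $J_{\pi,b}:\{W\succeq0\}\to[0,\infty]$ is convex. For $u\neq0$, the function $J_{\tau,b}$ is log-convex, and wherever it is finite,*

$$J_{\tau,b}=\frac{u^\top M^{-1}u}{1-\frac\tau b\operatorname{tr}(K^2M^{-1})},\qquad M=I+2\tau K-\tau\Big(1+\frac1b\Big)K^2.\tag{5}$$

3. *On a standard instance with $b=\infty$ and $\mathbb EN^2<\infty$, Algorithm 1 with a suitable $\alpha$ satisfies*

$$\mathbb EJ_{\pi,\infty}(\bar w)-\min_{\mathcal W}J_{\pi,\infty}\le3R\sqrt{\mathbb E[N^2]\log p/S}.$$

The denominator of (5) is the price of fitting sampling noise. It makes the wrapper penalize features that do not explain the label, and it does so without creating spurious minima.

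**Remark 2 (Attentive Selectors).** Theorem 1 covers target-dependent selection. Let head $h$ score a clicked item $c_i$ against a target $c$ by $\phi_h^\top\psi(c_i,c)$, for a fixed feature map $\psi$. Linear prediction from the pooled items is $\sum_h\theta_h^\top X\phi_h$, where $X=\sum_ic_i\psi(c_i,c)^\top$. This is (1) with $x=\operatorname{vec}X$ and $W=Q\otimes I$, where $Q=\Phi\Phi^\top$ and $\Phi$ has columns $\phi_h$.

With at least $\dim\psi$ heads, write $\Phi=Q^{1/2}O$ with $OO^\top=I$. Every $Q'\succeq0$ near $Q$ is realized by the nearby matrix $Q'^{1/2}O$. Thus, in the settings of Statements (1) and (2), every local minimizer in $\Phi$ with finite loss is global. Averaging over tasks with different covariances preserves these conclusions.

### 5.2 Hardness of All Other Horizons

**Theorem 2 (Hardness).** *Let $\pi$ not be a geometric mixture, and let $0<\kappa\le1$. There is $\varepsilon=\varepsilon(\pi,\kappa)>0$ for which the following hold, on instances with $\beta=1$, slots of size at most two, and $K\preceq\kappa I$ on $\mathcal W$.*

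1. *Given the uniform distribution on a dataset with rational entries in $[-1,1]$, it is NP-hard to find $w$ with $J_{\pi,\infty}(w)\le\min_{\mathcal W}J_{\pi,\infty}+\varepsilon$.*
2. *For infinitely many $p$, some such instance has $2^{\Omega(p)}$ strict local minima, each at least $\varepsilon$ above the optimum.*
3. *The same NP-hardness holds for $J_{\pi,b}$ with Gaussian data of given rational covariance and a finite batch size $b=O(p)$.*

By Cauchy–Schwarz, (4) implies $\pi_N^2\le\pi_{N-1}\pi_{N+1}$ for $N\ge2$. Hence Theorem 2 applies to Poisson horizons and to every bounded horizon that can exceed one step. In particular, the default $N=1$ of [1] is the only tractable fixed positive horizon, unless P = NP.

Since $\kappa$ is arbitrary, small steps do not remove the hardness. The gap $\varepsilon$ may be small, and it must shrink as $\pi$ approaches a geometric mixture.

### 5.3 Convergence Result

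We now draw $n$ i.i.d. samples once and run Algorithm 1 on their empirical distribution. Both levels thus resample from one pool, a with-replacement version of the re-splitting in [1]. Hats denote quantities for this distribution. After selecting $\bar w$, we refit by $\tau$ full-batch steps on the same pool and call the result $\hat v$.

**Theorem 3 (Global Convergence and Generalization).** *Consider a standard instance and the geometric law with integer mean $\tau\ge1$. For $0<\delta_0<1$, put*

$$H=1+R\tau,\qquad \epsilon_n=\sqrt{\frac{2\log(2(p+1)^2/\delta_0)}n},\qquad \Delta=24H^2\epsilon_n+\frac{6H\tau R^2}b.$$

*Assume $R\epsilon_n\le\frac12$ and $b\ge8\tau\max(R^2,R^8)$. Let $J^*=\min_{\mathcal W}J_{\tau,\infty}$. With probability at least $1-\delta_0$ over the sample:*

1. *Every first-order stationary point $w$ of $\hat J_{\tau,b}$ on $\mathcal W$ satisfies $J_{\tau,\infty}(w)\le J^*+\Delta$.*
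2. *For $\alpha=mH^{-4}\sqrt{\log p/S}$ and an absolute constant $C$,*

$$\max\{\mathbb EJ_{\tau,\infty}(\bar w),\ \mathbb EL(\hat v)\}\le J^*+\Delta+CH^4\sqrt{\log p/S},$$

   *where the expectations are over the algorithm.*

3. *For every $w\in\mathcal W$, every $N$ and every batch size $b'$, we have $J^*\le F_{N,b'}(w)+N/(1+\tau)$.*

Take $\tau=\lceil N/\varepsilon\rceil$. The expected test risk is then within $O(\varepsilon)$ of the best $N$-step risk over all gates, and hence over all feature subsets. This requires $\operatorname{poly}(N,R,1/\varepsilon)\log(p/\delta_0)$ samples and $p\cdot\operatorname{poly}(N,R,1/\varepsilon,\log(p/\delta_0))$ expected operations.

The guarantee applies even to the datasets of Theorem 2. There is no contradiction, because the returned predictor is trained for longer. Also, $b=1$ is allowed when the steps are small: for fixed $R\tau$, the second term of $\Delta$ is $O(1/(\tau b))$.

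### 5.4 Implicit Regularization

Finally, let the inner problem be solved to convergence with weight decay. Let $L:\mathbb R^p\to[0,\infty)$ be any convex risk, such as cross-entropy, used at both levels. For a random inverse penalty $T\in[0,\infty)$, define

$$\theta_T(w)=\arg\min_\theta\ \big\{T\,L(W^{1/2}\theta)+\|\theta\|^2\big\},\qquad V(w)=\mathbb E\,L(W^{1/2}\theta_T(w)).$$

We call $T$ a **uniform mixture** if it has the law of $UT_0$, where $U$ is uniform on $[0,1]$ and independent of $T_0\ge0$.

**Theorem 4 (Converged Wrappers).**

1. *If $T$ is a uniform mixture, then $V$ is convex on $\mathbb R^p_{\geq 0}$ for every such $L$. For constant $T_0>0$, with $0/0=0$ and $c/0=\infty$ for $c>0$,*

$$V(w)=\min_v\Big\{L(v)+\frac1{T_0}\sum_j\frac{v_j^2}{w_j}\Big\}.\tag{6}$$

2. *For every other law of $T$, including every fixed $T>0$, Statements (1) and (2) of Theorem 2 hold for $V$ with the squared loss.*

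Minimizing (6) over $\mathcal W$ gives $\min_v\{L(v)+T_0^{-1}\sum_l\|v_{I_l}\|_1^2\}$. Thus the implicit regularizer of this wrapper is exactly a squared $\ell_1$ norm in each slot.

## 6 Conclusion

In this paper, we classified the differentiable wrapping operators obtained by unrolling gradient descent on least squares. Mixtures of geometric horizons give a convex problem, and every other horizon law gives an NP-hard one. The convex side yields a selector with global and statistical guarantees, and the same division appears for random weight decay. Exact convexity for non-Gaussian mini-batches and extensions to nonlinear predictors remain open.

## Appendix: Proofs of Theorems 1–4

We establish seven lemmas and then derive the theorems. Square brackets denote divided differences. The following published facts are used.

- **(F1)** [17, Ch. V] Let $h$ be real-analytic on an open interval. If all matrices $(h[a_i,a_j])$ at points of that interval are positive semidefinite, then $h$ continues analytically to the upper half-plane with $\operatorname{Im}h\ge0$.
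- **(F2)** [17, Ch. V] A real function on $(-1,1)$ with such a continuation equals $h(0)+\int_{[-1,1]}\frac a{1-\lambda a}d\mu(\lambda)$ for a finite positive measure $\mu$.
- **(F3)** [20, Ch. 7] Let $h$ be analytic on $\mathbb C\setminus(-\infty,0]$ and nonpositive on $(0,\infty)$, with $\operatorname{Im}h\ge0$ in the upper half-plane. Then $-h(k)=c+\int_{[0,\infty)}(\lambda+k)^{-1}d\mu(\lambda)$ with $c\ge0$ and $\mu\ge0$.
- **(F4)** [17, Ch. V] If $B=\operatorname{diag}(\mu_i)$, $E$ is symmetric and $g$ is analytic near the $\mu_i$, then $\frac{d^2}{d\rho^2}g(B+\rho E)_{ij}\big|_{\rho=0}=2\sum_lg[\mu_i,\mu_l,\mu_j]E_{il}E_{lj}$.
- **(F5)** [21] For some $\varepsilon_0\in(0,1)$, it is NP-hard to find a cut of at least $1-\varepsilon_0$ times the maximum size in a cubic graph.
- **(F6)** [22] For arbitrary vectors $\zeta_i$ and all $w\in\mathcal W$, the entropic regret bound, summed over slots, gives

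$$\sum_{i\le S}\langle\zeta_i,w^{(i)}-w\rangle\le\frac{m\log p}\alpha+\frac{\alpha m}2\sum_{i\le S}\|\zeta_i\|_\infty^2.$$

### A. Lemmas for Convexity

Let $\tau>0$, let $M$ be as in (5), and put $D=1-\frac\tau b\operatorname{tr}(K^2M^{-1})$.

**Lemma 1.** *Let $z$ be standard Gaussian, $u\ne0$ and $b<\infty$. Then $J_{\tau,b}<\infty$ if and only if $M\succ0$ and $D>0$. In that case (5) holds.*

*Proof.* Gaussian fourth moments give $\mathbb E[Z_tee^\top Z_t]=(1+\frac1b)ee^\top+\frac1b\|e\|^2I$ for fixed $e$. Work in an eigenbasis of $K$, with eigenvalues $k_i$, and put $s_{t,i}=\mathbb Ee_{t,i}^2$. By (2),

$$s_{t+1,i}=\Big((1-k_i)^2+\frac{k_i^2}b\Big)s_{t,i}+\frac{k_i^2}b\sum_js_{t,j}.\tag{7}$$

Let $\bar s_i=(1-\gamma)\sum_t\gamma^ts_{t,i}$, so that $J:=J_{\tau,b}=\sum_i\bar s_i>0$. If $J<\infty$, summing (7) gives

$$M_{ii}\,\bar s_i=u_i^2+\frac\tau bk_i^2J.\tag{8}$$

When $k_i\ne0$, the right side is positive, so $M_{ii}>0$. When $k_i=0$, we have $M_{ii}=1$. Dividing by $M_{ii}$ and summing yields $DJ=u^\top M^{-1}u>0$.

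Conversely, suppose $M\succ0$ and $D>0$. All coefficients in (7) are nonnegative, so the partial sums satisfy (8) with "$\le$". They are therefore bounded by $u^\top M^{-1}u/D$. ∎

**Lemma 2.** *For $u\ne0$ and $b\le\infty$, the set $\{K\succeq0:M\succ0,\ D>0\}$ is convex, and the right side of (5) is log-convex on it.*

*Proof.* For each vector $q$, the function

$$q^\top Mq=\|q\|^2+2\tau q^\top Kq-\tau(1+1/b)\|Kq\|^2$$

is concave in $K$. Hence $\{M\succ0\}$ is convex. On this set,

$$\frac1{u^\top M^{-1}u}=\min_{u^\top q=1}q^\top Mq,\qquad \operatorname{tr}(KM^{-1}K)=\max_Y\big\{2\operatorname{tr}(Y^\top K)-\operatorname{tr}(Y^\top MY)\big\}.$$

The first expression is a minimum of concave functions, and the second is a maximum of convex functions. So $1/(u^\top M^{-1}u)$ and $D$ are both concave. The stated set is therefore convex. On it, the logarithm of (5) is a sum of two negative logarithms of positive concave functions. ∎

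### B. Lemmas for Hardness

Let $g$ be real-analytic on $(0,\kappa)$. A *witness* for $g$ consists of points $\lambda_1,\dots,\lambda_r,s\in(0,\kappa)$ and a vector $\omega\in\mathbb R^r$ such that

$$\sum_{i,j}\omega_i\omega_j\,g[\lambda_i,\lambda_j,s]<0.$$

**Lemma 3.** *If $g_\pi$ has no witness, then $\pi$ is a geometric mixture. If $g(k)=\mathbb E(1+Tk)^{-2}$ has no witness, then $T$ is a uniform mixture.*

*Proof.* The function $G(a)=\sum_N\pi_Na^{2N}=g_\pi(1-a)$ is analytic in the unit disc. Fix $a_0\in(1-\kappa,1)$, and let $h(a)=G[a,a_0]$, which is also analytic there. Since $h[a_i,a_j]=g_\pi[1-a_i,1-a_j,1-a_0]$, (F1) applies on $(1-\kappa,1)$. By the identity theorem, the continuation agrees with $h$ on the upper half-disc. Thus (F2) applies on all of $(-1,1)$.

Comparing coefficients in $G(a)=G(a_0)+(a-a_0)h(a)$ gives

$$\pi_N=\int_{[-1,1]}\lambda^{2N-2}(1-a_0\lambda)\,d\mu(\lambda),\qquad N\ge1.$$

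Let $\mu'$ be the image of the positive measure $(1-a_0\lambda)d\mu$ under $\gamma=\lambda^2$. It has no atom at $1$, because $\sum_N\pi_N=1$. Then (4) holds with $d\nu=d\mu'/(1-\gamma)$.

For the second claim, $g$ is analytic on $\mathbb C\setminus(-\infty,0]$, and $g(0+)=1$. By (F1), $\operatorname{Im}g[k,s]\ge0$ for $\operatorname{Im}k>0$ and every $s\in(0,\kappa)$. Letting $s\to0$ shows that $h(k)=(g(k)-1)/k$ satisfies (F3). Hence

$$1-g(k)=ck+\int\frac k{\lambda+k}\,d\mu(\lambda).$$

The conditions $0\le g\le1$ and $g(0+)=1$ force $c=0$, $\mu(\{0\})=0$ and total mass at most one. Let $T_0=1/\lambda$ under $\mu$, and let $T_0=0$ with the remaining probability. Then

$$g(k)=\mathbb E(1+T_0k)^{-1}=\mathbb E(1+UT_0k)^{-2}.$$

Finally, $k^2g(k)=\int_0^\infty te^{-t/k}\,\mathbb Ee^{-tT}\,dt$. Uniqueness of Laplace transforms, used twice, shows that $T$ and $UT_0$ have the same law. ∎

**Lemma 4.** *If $g$ has a witness, then Statements (1) and (2) of Theorem 2 hold for the objective $f(w)=u^\top g(K(w))u$.*

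*Proof.* **A decreasing profile.** By continuity, take the witness rational. Put $\Lambda=\operatorname{diag}(\lambda_i)$, $u_0=(1/r,\dots,1/r,0)$, and

$$B(\rho)=\begin{pmatrix}\Lambda&\rho\omega\\ \rho\omega^\top&s\end{pmatrix},\qquad\varphi(\rho)=u_0^\top g(B(\rho))u_0.$$

The function $\varphi$ is even, and $\varphi''(0)<0$ by (F4). So there are $c,\rho_0>0$ such that

$$\varphi(\rho_1)-\varphi(\rho_2)\ge c(\rho_2^2-\rho_1^2)\qquad\text{for }0\le\rho_1\le\rho_2\le\rho_0.\tag{9}$$

We also choose $\rho_0$ so that the spectrum of $B(\rho)$ stays in a compact subinterval of $(0,\kappa)$.

**The features.** Given a cubic graph on $\ell$ vertices, take $\ell$ disjoint copies. The new graph has $\ell^2$ vertices and an edge set $\mathcal E$. Orient the edges, and let $c_j\in\{0,\pm1\}^{\mathcal E}$ be the signed incidence vector of vertex $j$. For a small rational constant $\delta>0$, give vertex $j$ a slot with the features

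$$a_j^\pm=\delta\,(\omega/\ell,\ \pm c_j)\in\mathbb R^r\oplus\mathbb R^{\mathcal E}.$$

Write their gates as $(1\pm\sigma_j)/2$, with $\sigma_j\in[-1,1]$. Add always-on features whose outer products sum to

$$K_0=\big(\Lambda-\delta^2\omega\omega^\top\big)\oplus\Big(sI-\delta^2\sum_jc_jc_j^\top\Big).$$

To see that this is possible, note that $\sum_jc_jc_j^\top$ is an integer matrix with absolute row sums at most $6$. For small $\delta$, the matrix $K_0$ is therefore diagonally dominant with positive diagonal. It is a nonnegative combination of outer products of coordinate vectors and of their pairwise sums and differences. The coefficients come from a finite set of rationals independent of the graph, and each is a sum of four rational squares.

This gives $p=\Theta(\ell^2)$ rational features. We take $\delta$ small enough that they all have $\ell_1$ norm at most one, and that $6\delta^4\le\rho_0^2$.

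Let $u$ be $u_0$ padded with zeros, and let $d=r+|\mathcal E|$. Keep $d$ columns of a Sylvester Hadamard matrix of order less than $2d$, and let $z$ be a uniformly chosen row. Then $\mathbb Ezz^\top=I$, and $(Az,u^\top z)$ is a rational dataset of polynomial size with entries in $[-1,1]$.

**The objective.** Put $c(\sigma)=\sum_j\sigma_jc_j$ and

$$\mathcal C(\sigma)=\|c(\sigma)\|^2=\sum_{ij\in\mathcal E}(\sigma_i-\sigma_j)^2\le6\ell^2.$$

Adding all the outer products gives

$$K=\begin{pmatrix}\Lambda&\delta^2\omega\,c(\sigma)^\top/\ell\\ \delta^2c(\sigma)\,\omega^\top/\ell&sI\end{pmatrix}.$$

A rotation of $\mathbb R^{\mathcal E}$ fixes $u$ and turns $K$ into $B(\rho)\oplus sI$, where $\rho^2=\delta^4\mathcal C(\sigma)/\ell^2\le\rho_0^2$. Thus $K\preceq\kappa I$ and $f=\varphi(\rho)$. By (9), $f$ is a strictly decreasing function of $\mathcal C$, and

$$f-\min f\ge c\,\delta^4\big(\max\mathcal C-\mathcal C(\sigma)\big)/\ell^2.\tag{10}$$

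**NP-hardness.** Since $\mathcal C$ is convex, its coordinates can be moved to $\pm1$ one at a time without decreasing it. At a sign vector, $\mathcal C$ is four times the size of the cut. Some cut contains half the edges, so $\max\mathcal C\ge3\ell^2$.

Set $\varepsilon=c\delta^4\varepsilon_0$. By (10), an $\varepsilon$-minimizer of $f$ yields a cut of at least $1-\varepsilon_0$ times the maximum. Its best copy gives such a cut of the original graph, so (F5) applies.

**Local minima.** For even $\ell$, apply the construction directly to $\ell^2/4$ disjoint complete graphs on four vertices. Exactly $8^{\ell^2/4}$ sign vectors split every component into one and three vertices. At each of them, $\sigma_j\partial_j\mathcal C$ equals four times the number of cut edges at $j$, which is positive for all $j$. These vectors are therefore strict local maxima of $\mathcal C$ on the cube. They have $\mathcal C=3\ell^2$, while $\max\mathcal C=4\ell^2$. By (10), their gap is at least $c\delta^4\ge\varepsilon$. ∎

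### C. Lemmas for Finite Samples

Assume the hypotheses of Theorem 3. Let $\Gamma$, $\hat\Gamma$ and $\Gamma_t$ be the second-moment matrices of $(x,y)$ under the population, the pool and the $t$-th batch. Put $P=\beta\operatorname{diag}(w,0)$, so that $\operatorname{tr}P=R$. With $r_t=(-v_t,1)$, Eq. (1) reads

$$r_t=(I-P\Gamma_t)r_{t-1},\qquad L(v_t)=r_t^\top\Gamma r_t.$$

By Hoeffding's inequality, all entries of $\hat\Gamma-\Gamma$ lie in $[-\epsilon_n,\epsilon_n]$ with probability at least $1-\delta_0$. Fix such a sample. Then $\|P^{1/2}(\hat\Gamma-\Gamma)P^{1/2}\|\le R\epsilon_n\le\frac12$. The matrices $K$ and $P^{1/2}\Gamma P^{1/2}$ have the same nonzero eigenvalues, and likewise for the pool. Consequently,

$$\|\hat K\|=\|P^{1/2}\hat\Gamma P^{1/2}\|\le\tfrac32\quad\text{on }\mathcal W.\tag{11}$$

**Lemma 5.** *Let $\varrho=\prod_{t\le N}\varrho_t$, where $\varrho_t=\max(1,\|I-P^{1/2}\Gamma_tP^{1/2}\|)$. Every product of consecutive factors $I-P\Gamma_t$ with $t\le N$ has $\ell_1\to\ell_1$ norm at most $(1+NR)\varrho$. Moreover, $\mathbb E(m\|\zeta_i\|_\infty)^2\le C'H^8$ for an absolute constant $C'$.*

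*Proof.* Apply the factors successively to a vector $q$. The results have the form $q+P^{1/2}h_t$, where $h$ starts at zero and

$$h_t=(I-P^{1/2}\Gamma_tP^{1/2})h_{t-1}-P^{1/2}\Gamma_tq.$$

The first claim follows from $\|P^{1/2}\Gamma_tq\|_2\le\sqrt R\|q\|_1$ and $\|P^{1/2}h\|_1\le\sqrt R\|h\|_2$.

The product rule now gives $\|\partial r_N/\partial w_j\|_1\le\beta N(1+NR)^2\varrho^2$. Therefore $m\|\zeta_i\|_\infty\le2(1+NR)^4\varrho^3$.

The matrix $P^{1/2}\Gamma_tP^{1/2}$ is positive semidefinite with trace at most $R$. If $R\le2$, then $\varrho_t=1$. Otherwise $\varrho_t\le R$, and by (11), the event $\varrho_t>1$ requires this matrix to differ from its mean by more than $\frac12$ in Frobenius norm. By Chebyshev's inequality, this has probability at most $4R^2/b$. In both cases,

$$\mathbb E\varrho_t^6\le1+4R^8/b\le1+1/(2\tau).$$

The batches are independent, and the weights $\pi_N(1+\frac1{2\tau})^N$ are twice the geometric law with mean $2\tau+1$. That law has eighth moment $O(\tau^8)$, which proves the second claim. ∎

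**Lemma 6.** *For all $w\in\mathcal W$, we have $|\hat J_{\tau,\infty}-J_{\tau,\infty}|\le12H^2\epsilon_n$. The full-batch iterate on the pool satisfies $|L(\hat v_N)-\hat F_{N,\infty}|\le\epsilon_n(1+NR)^2$.*

*Proof.* Put $d_N=\epsilon_n(1+NR)^2$. Lemma 5 with $\Gamma_t=\hat\Gamma$, together with (11), gives $\|\hat r_t\|_1\le1+NR$ for $t\le N$. This proves the second claim.

Let $r_N$ be the population iterate for $b=\infty$. Then

$$\hat r_N-r_N=-\sum_{t=1}^N(I-P\Gamma)^{N-t}P(\hat\Gamma-\Gamma)\hat r_{t-1}.$$

The seminorm $\|q\|_\Gamma=(q^\top\Gamma q)^{1/2}$ is at most $\|q\|_1$. Since $K\preceq I$, the map $I-P\Gamma$ does not increase it. Hence $\|\hat r_N-r_N\|_\Gamma\le d_N$ and $\|r_N\|_\Gamma\le1$.

If $d_N\le1$, it follows that $|\hat F_{N,\infty}-F_{N,\infty}|\le d_N+2d_N+d_N^2\le4d_N$. If $d_N>1$, the bound $4d_N$ holds because both losses lie in $[0,1]$. Finally, $\mathbb E(1+NR)^2\le3H^2$. ∎

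**Lemma 7.** *For all $w,w'\in\mathcal W$,*

$$\big|\langle\nabla\hat J_{\tau,b}(w)-\nabla\hat J_{\tau,\infty}(w),\,w'-w\rangle\big|\le6H\tau R^2/b.$$

*Proof.* Use the spectral form of the pool and drop the hats. By (2), $F_{N,b}=\operatorname{tr}[(\mathcal A+\mathcal N)^N(uu^\top)]$. Here $\mathcal A$ and $\mathcal N$ are the linear maps on symmetric matrices determined by

$$\mathcal A(ee^\top)=(I-K)ee^\top(I-K),\qquad\mathcal N(ee^\top)=\tfrac1b\operatorname{Cov}(Kzz^\top e).$$

We use the operator norm induced by the trace norm. It can be evaluated on the matrices $ee^\top$ with $\|e\|=1$.

Let a dot denote the derivative along $w'-w$, and put $\eta=R^2/b$. Since $\|a_j\|\le1$ and $Kz=\beta\sum_jw_jx_ja_j$, we have $\|Kz\|\le R$, $\|\dot Kz\|\le2R$ and $\|\dot K\|\le R$. Together with (11), $\mathbb E(z^\top e)^2=1$ and Cauchy–Schwarz, this gives

$$\|\mathcal A\|\le1,\qquad\|\mathcal N\|\le\eta,\qquad\|\dot{\mathcal A}\|\le2R,\qquad\|\dot{\mathcal N}\|\le4\eta.$$

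Expand the derivative of $(\mathcal A+\mathcal N)^N$ and remove the terms that contain neither $\mathcal N$ nor $\dot{\mathcal N}$. As $\|u\|\le1$,

$$|\dot F_{N,b}-\dot F_{N,\infty}|\le N\big[(2R+4\eta)(1+\eta)^{N-1}-2R\big].$$

Since $\tau\eta\le\frac18$, we have $\mathbb E[N(1+\eta)^{N-1}]=\tau(1-\tau\eta)^{-2}\le\tau(1+3\tau\eta)$. The series of derivatives thus converge uniformly, and their difference is at most $6R\tau^2\eta+6\tau\eta=6H\tau\eta$. ∎

### D. Proof of Theorem 1

Assume $u\ne0$, since otherwise all losses vanish.

**Proof of Statements (1) and (2).** For $b=\infty$ and $0\preceq K\preceq2I$, we have $M\succeq I$, and summing (3) gives $J_{\tau,\infty}=u^\top M^{-1}u$. For Gaussian data and finite $b$, Lemma 1 applies. In both cases, Lemma 2 shows that $J_{\tau,b}$ is log-convex in $K$, and $K$ is linear in $W$.

For $0<\gamma<1$,

$$\sum_{N\ge1}(1-\gamma)\gamma^{N-1}F_{N,b}=\frac{J_{\tau,b}-(1-\gamma)\|u\|^2}\gamma,$$

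which is convex. For $\gamma=0$, the sum is the convex quadratic $F_{1,b}$. Integrating against $\nu$ and adding $\pi_0\|u\|^2$ proves both statements.

**Proof of Statement (3).** We have $\|a_j\|,\|u\|,\|I-K\|\le1$, so $\|\nabla F_{N,\infty}\|_\infty\le2\beta N$. The vector $\zeta_i$ is conditionally unbiased for $\nabla J_{\pi,\infty}(w^{(i)})$. By convexity and (F6), the expected gap is at most $m\log p/(\alpha S)+2\alpha m\beta^2\,\mathbb EN^2$. Optimizing $\alpha$ gives the claim. ∎

### E. Proof of Theorem 2

**Proof of Statements (1) and (2).** By Lemma 3, $g_\pi$ has a witness. Apply Lemma 4 and (3).

**Proof of Statement (3).** Use the same $A$ and $u$ with standard Gaussian $z$. In Lemma 4, all eigenvalues of $K$ satisfy $(1-k_i)^2\le q$ for a constant $q<1$. The terms with $1/b$ in (7) form a matrix of $\ell_1\to\ell_1$ norm at most $\eta=(d+1)/b$. Hence, for $\eta<1-q$ and all $N$ and $w$,

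$$|F_{N,b}-F_{N,\infty}|\le(q+\eta)^N-q^N\le\frac\eta{1-q-\eta}.$$

Some $b=O(p)$ makes this at most $\varepsilon/4$. An $\varepsilon/2$-minimizer of $J_{\pi,b}$ is then an $\varepsilon$-minimizer of $J_{\pi,\infty}$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### F. Proof of Theorem 3

By (11) and Theorem 1, $\hat J_{\tau,\infty}$ is convex on $\mathcal W$. Let $w^*$ attain $J^*$. Lemmas 6 and 7 give, for every $w\in\mathcal W$,

$$\hat J_{\tau,\infty}(w)\le J^*+12H^2\epsilon_n+\frac{6H\tau R^2}b+\langle\nabla\hat J_{\tau,b}(w),\,w-w^*\rangle.\tag{12}$$

**Proof of Statement (1).** At a stationary point, the last term of (12) is nonpositive. Apply Lemma 6 once more.

**Proof of Statement (2).** The vector $\zeta_i$ is conditionally unbiased for $\nabla\hat J_{\tau,b}(w^{(i)})$. By (F6) and Lemma 5, the last term of (12), averaged over the iterates, has expectation at most $CH^4\sqrt{\log p/S}$. Convexity then bounds $\mathbb E\hat J_{\tau,\infty}(\bar w)$, and Lemma 6 transfers the bound to $J_{\tau,\infty}(\bar w)$.

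For the refitted predictor, Jensen's inequality gives $(1-k)^{2\tau}\le\mathbb E(1-k)^{2N}$, so $\hat F_{\tau,\infty}\le\hat J_{\tau,\infty}$. By Lemma 6, $L(\hat v)\le\hat J_{\tau,\infty}(\bar w)+H^2\epsilon_n$.

**Proof of Statement (3).** The losses $F_{t,\infty}(w)$ are at most one and nonincreasing in $t$. A geometric horizon is less than $N$ with probability at most $N/(1+\tau)$. Thus $J^*\le F_{N,\infty}(w)+N/(1+\tau)$. The mean of the mini-batch iterate is the full-batch iterate, so convexity of $L$ gives $F_{N,\infty}\le F_{N,b'}$. ∎

### G. Proof of Theorem 4

**Proof of Statement (1).** Fix $w$, and let $\Psi(t)=\min_\theta\{tL(W^{1/2}\theta)+\|\theta\|^2\}$. This function is concave and satisfies $0\le\Psi(t)\le tL(0)$. It has the supergradient $L(W^{1/2}\theta_t)$ at $t$. Hence, for constant $T_0>0$,

$$\frac1{T_0}\int_0^{T_0}L(W^{1/2}\theta_t)\,dt=\frac{\Psi(T_0)}{T_0},$$

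which is (6). The expression minimized in (6) is jointly convex in $(v,w)$, so its minimum over $v$ is convex in $w$. For $T_0=0$, the loss is the constant $L(0)$. Averaging over $T_0$ preserves convexity.

**Proof of Statement (2).** For the squared loss and $\beta=1$, the inner optimality condition gives the residual $(I+TK)^{-1}u$. Thus $V=u^\top g(K)u$ with $g(k)=\mathbb E(1+Tk)^{-2}$. This function has a witness by Lemma 3, and Lemma 4 applies. ∎
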